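# How Flexible Can a Fixed Filter Basis Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral graph neural network (GNN) learns the coefficients of a degree-$K$ polynomial filter in some basis. Wang and Zhang (2022) tied its convergence rate to the condition number of a Hessian determined by the basis and the signal density, and proposed the Jacobi family for its flexibility. We determine how far this approach can go. First, one interior zero of the density forces a polynomially large condition number on every Jacobi basis. Second, we construct a single basis, with no hyperparameters, whose normalized condition number is bounded independently of $K$ for every Muckenhoupt $A_\infty$ density. Third, no basis has this property for all doubling densities. Even if adjacent frequency bands of equal width differ in energy by at most one percent, a bounded condition number requires a family of $2^{\Omega(K)}$ bases. This is tight, since $3^K$ bases suffice.

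## 1. Introduction

All bases of the polynomials of degree at most $K$ express the same filters, but gradient descent behaves differently in each. Wang and Zhang (2022) explained this through the Hessian of the squared loss, which is best conditioned when the basis is orthonormal for the signal density. Their model JacobiConv approximates that basis by tuning the two parameters of the Jacobi family. Guo and Wei (2023) later computed the orthonormal basis separately for each signal.

This leaves open how much a basis needs to know about the signal. Are two hyperparameters enough, given a better family? Could one basis serve every channel and every graph? We answer these questions for the two standard weight classes of polynomial approximation, the $A_\infty$ weights and the doubling weights.

| Signal density | Available bases | Condition number |
|---|---|---|
| $\cos^{2t}\theta$ | all Jacobi bases | $\Omega(K^{2t})$ |
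| $\cos^{2t}\theta$ | Chebyshev interpolation | $\Omega(K^{2t-1})$ |
| any $A_\infty$ density | one explicit basis | $O(1)$ |
| worst balanced density | any $\exp(K^{1-\delta})$ bases | $K^{\Omega(\delta)}$ |
| any balanced density | $3^K$ suitable bases | $O(1)$ |

Balanced densities are a subclass of the doubling ones (Definition 4.4). Thus $A_\infty$ densities need no hyperparameters, while balanced densities need $\Theta(K)$ bits of them. The lower bound holds for arbitrary bases, with no assumption of orthogonality or a recurrence.

## 2. Preliminaries

### 2.1. Signal Density and Hessian

Let the normalized Laplacian $\hat L$ have eigenvalues $\lambda_i$, and let a signal $x$ have frequency components $\tilde x_i$. Let $\mathcal B=(g_0,\dots,g_K)$ be a basis of the space $\mathcal P_K$ of real polynomials of degree at most $K$, where $K\ge1$. The loss $\frac12\|\sum_k\alpha_kg_k(\hat L)x-y\|^2$ has Hessian
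$$H_{kl}=\sum_i g_k(\lambda_i)g_l(\lambda_i)\tilde x_i^2 .$$

We substitute $\lambda=1-\cos\theta$, so that $\mathcal P_K$ consists of the even trigonometric polynomials of degree at most $K$. Write $\langle\cdot\rangle$ for the mean over the circle and $\langle\cdot\rangle_A$ for the mean over an arc $A$. A **density** is an even, integrable, almost everywhere positive function $w$ on the circle. Put $w(A)=\int_Aw$ and $\|p\|_w^2=\langle|p|^2w\rangle$.

As Wang and Zhang do, we take the large-graph limit $H_{kl}=\langle g_kg_lw\rangle$. Their weight function $f$ corresponds to $w(\theta)=\pi f(1-\cos\theta)|\sin\theta|$. Section 4.4 returns to finite graphs.

### 2.2. Condition Numbers

Their analysis treats rescaling the basis elements as free, and so does ours. Let $\kappa(\mathcal B,w)$ be the condition number of $H$ when each $g_k$ is scaled to unit norm. Let $\kappa^*(\mathcal B,w)\le\kappa(\mathcal B,w)$ be the infimum over all scalings. Our lower bounds concern $\kappa^*$, so they also cover any fixed scaling produced by JacobiConv's coefficient decomposition.

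**Definition 2.1.** A basis is **$\tau$-good** for $w$ if, for all coefficients $c_k$,
$$\tau^{-1}\sum_k|c_k|^2\|g_k\|_w^2\le\Big\|\sum_kc_kg_k\Big\|_w^2\le\tau\sum_k|c_k|^2\|g_k\|_w^2 .$$

Since $H$ is real, allowing complex coefficients changes nothing.

**Lemma 2.2.**

1. Every basis is $\kappa^*$-good, and a $\tau$-good basis has $\kappa\le\tau^2$.
2. The densities for which a given basis is $\tau$-good form a convex cone.
3. If a basis is $\tau$-good for $w$ and $\sup(w'/w)\le2\inf(w'/w)$, it is $2\tau$-good for $w'$.
4. If a basis is $\tau$-good for $w$, every complex linear functional $\phi$ has dual norm satisfying
$$\tau^{-1}\|\phi\|_w^2\le\sum_k\frac{|\phi(g_k)|^2}{\|g_k\|_w^2}\le\tau\|\phi\|_w^2.\tag{1}$$

## 3. Related Work

### 3.1. Bases for Spectral GNNs

ChebNetII (He et al., 2022) uses the Lagrange basis at Chebyshev nodes. Guo and Wei (2023) proposed FavardGNN, which learns $2(K+1)$ recurrence coefficients, and OptBasisGNN, which attains $\kappa=1$ by orthogonalizing against the given signal. Wu (2026) bounds the condition number of the Hermite basis when the spectral energy has nearly Gaussian moments. These guarantees require a basis matched to the signal. We know of no earlier guarantee for one basis across all $A_\infty$ densities, and no lower bound against arbitrary families of bases.

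### 3.2. Weighted Approximation

Our basis uses the local cosine construction of Coifman and Meyer (1991) on dyadic blocks, as Israel (2015) did for time-frequency localization. Related polynomial bases appear in Wojtaszczyk and Woźniakowski (1991). The closest analogue of our upper bound is the unconditionality of wavelets in weighted Hardy spaces (García-Cuerva and Kazarian, 1994). We obtain such a statement in $\mathcal P_K$, uniformly in $K$. The proof adapts the square function methods of Gundy and Wheeden (1974), Aleman and Peláez (2012) and Lerner (2010).

Mastroianni and Totik (2000) showed that many polynomial inequalities need only the doubling condition. Our lower bound shows that a common good basis needs more. Its densities are cascades in the style of Kahane (1969), and its last step is an entropy argument familiar from Raz (1998). The negative results of Noutsos et al. (2004) are related in spirit, but concern particular preconditioning algebras for multilevel Toeplitz matrices.

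## 4. Flexibility of Fixed Bases

This section states the results. Their proofs are in Appendix A.

### 4.1. Limits of Existing Bases

Applying $t$ propagation steps $I-\hat L$ to a signal of density $1$ gives the density $\cos^{2t}\theta$. This already defeats the Jacobi family.

**Proposition 4.1.** Let $t\ge1$ be an integer and $w=\cos^{2t}\theta$. There is $c_t>0$ such that, for all $K$ and all $a,b>-1$, the Jacobi basis $P_k^{a,b}(1-\lambda)$ has $\kappa^*\ge c_tK^{2t}$. The Lagrange basis at the $K+1$ Chebyshev nodes has $\kappa^*\ge c_tK^{2t-1}$.

### 4.2. One Basis for All $A_\infty$ Densities

**Definition 4.2.** A density belongs to $A_\infty$ if its arithmetic and geometric means are comparable on all arcs:
$$Q(w):=\sup_A\frac{\langle w\rangle_A}{\exp\langle\log w\rangle_A}<\infty .$$

This class contains the Jacobi weights. More generally, it allows finitely many power-type zeros and integrable poles, at any positions, times any factor bounded above and below. It is also closed under mixing, since $Q(w_1+w_2)\le\max(Q(w_1),Q(w_2))$.

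**Theorem 4.3.** There is an absolute constant $C$ such that the basis $\mathcal D_K$ of Section 5 satisfies
$$\kappa(\mathcal D_K,w)\le Q^{C\log\log Q}$$
for all $K\ge1$, all $Q\ge3$ and all densities with $Q(w)\le Q$.

In particular, $\mathcal D_K$ has bounded condition number on each Jacobi weight and on each density of Proposition 4.1.

### 4.3. A Lower Bound for All Families

Every $A_\infty$ density is *doubling*: doubling an arc multiplies its mass by at most a constant. One might expect Theorem 4.3 to extend to doubling densities. It fails even under the following stronger condition.

**Definition 4.4.** For $0<\varepsilon\le1$, a density is **$\varepsilon$-balanced** if $w(A)\le(1+\varepsilon)w(A')$ for all adjacent arcs $A,A'$ of equal length.

**Theorem 4.5.** For each $\varepsilon\in(0,1]$ there is $C=C(\varepsilon)$ with the following property. Let $\tau\ge2$ and $K\ge\tau^C$, and let $\mathcal F$ be any family of fewer than $\exp(K/\tau^C)$ bases of $\mathcal P_K$. Then some $\varepsilon$-balanced step density $w$ with $\max w/\min w\le\tau^C$ satisfies
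$$\kappa^*(\mathcal B,w)>\tau\qquad\text{for every }\mathcal B\in\mathcal F .$$

A bounded condition number therefore requires $\Omega(K)$ bits to select the basis, even when the best scaling is free. Taking $\tau=K^{\delta/(2C)}$ gives the fourth row of the table.

Since $Q(w)\le\max w/\min w$, the theorem also shows that every single basis has worst-case condition number at least $Q^{\Omega(1)}$ when $K\ge Q$ and $Q$ is large. So Theorem 4.3 is optimal up to a factor $O(\log\log Q)$ in the exponent.

The proof evaluates filters at a complex point near the spectrum. A dimension count shows that a basis good for several related densities contains an element unusually large at this point. A fixed polynomial has that property for very few random cascades. The obstruction recurs in $\Omega(K)$ separate frequency windows when $\tau$ is fixed, and each window costs information.

The resulting trade-off is tight up to the power of $\tau$.

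**Proposition 4.6.** For $1\le N\le K$ there is a family of at most $3^{N-1}$ bases such that every $1$-balanced density has $\kappa^*=O(K/N)$ for one of them.

### 4.4. Finite Graphs

The lower bounds occur on paths. The $n$-node path has the distinct frequencies $\theta_i=\pi i/(n-1)$, $0\le i<n$. Take $n$ even and choose features with $\tilde x_i^2=w(\theta_i)/n$. For the densities above, the resulting quadratic form on the finite-dimensional space $\mathcal P_K$ converges to $\|\cdot\|_w^2$. Hence $\kappa^*$ is preserved up to a factor $1+o(1)$, for all bases at once. These examples have simple spectrum and no missing frequency, so they meet Wang and Zhang's universality conditions.

The upper bound needs only a regular histogram.

**Corollary 4.7.** There is an absolute $C$ with the following property. Split $[0,\pi]$ into $N$ equal bins, and let $w$ be the histogram of the energies $\tilde x_i^2$ of a signal on a finite graph. If $Q\ge\max(3,Q(w))$ and $N\ge Q^{C\log\log Q}K$, then the normalized Hessian of $\mathcal D_K$ on that graph has condition number at most $Q^{C\log\log Q}$.

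## 5. The Dyadic Cosine Basis

We group the Chebyshev degrees into blocks of lengths $1,2,4,\dots$, starting from the highest degree, and apply a smooth cosine transform in each block.

### 5.1. Blocks and Bells

Let $J$ be the largest integer with $2^{J+1}\le K+1$. Define cut points
$$a_j=K+\tfrac32-2^j\quad(0\le j\le J),\qquad a_{J+1}=0,$$
and lengths $\ell_j=a_j-a_{j+1}$. Then $\ell_j=2^j$ for $j<J$, and $2^J\le\ell_J\le3\cdot2^J$.

Let $\beta$ equal $0$ on $(-\infty,\frac34]$ and $\frac\pi2$ on $[\frac54,\infty)$. In between, let $\beta'(y)$ be proportional to $\exp\big(-1/(\frac1{16}-(y-1)^2)\big)$. Thus $\beta(1+y)+\beta(1-y)=\frac\pi2$. With $u=K+\frac32-k$, put
$$b_j(k)=\sin\beta(2^{-j}u)\cos\beta(2^{-j-1}u)\quad(j<J),\qquad b_J(k)=\sin\beta(2^{-J}u).$$

### 5.2. Basis Polynomials

An index $I=(j,\omega)$ consists of a block $j\le J$ and a frequency $\omega=\pi(q+\frac12)/\ell_j\in(0,\pi]$, with $q$ an integer. Set $e_I(k)=\cos(\omega(k-a_{j+1}))$ and
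$$\psi_I(\theta)=\ell_j^{-1/2}\,{\sum_{k=0}^{K}}{}'\;b_j(k)\,e_I(k)\cos k\theta ,$$
where the prime halves the term $k=0$.

**Proposition 5.1.** The $\psi_I$ form a basis $\mathcal D_K$ of $\mathcal P_K$, orthogonal for $w=1$, with $\langle\psi_I^2\rangle\in\{\frac14,\frac12\}$.

Since $\cos k\theta=T_k(1-\lambda)$, a filter in this basis is a fixed linear reparameterization of a Chebyshev filter. Applying it takes $K$ propagation steps.

## 6. Conclusion

On $A_\infty$ densities, one fixed basis achieves a bounded condition number, which the whole Jacobi family cannot. On balanced densities, the same guarantee takes $2^{\Theta(K)}$ bases, which justifies signal-dependent methods such as OptBasisGNN.

Our results are asymptotic, and we make no claim about accuracy at the small degrees used on benchmarks. The upper bound does not cover densities that vanish on an interval. We leave open whether its $\log\log Q$ factor can be removed.

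## A. Proofs

### A.1. Proof of Lemma 2.2

Being $\tau$-good means $\tau^{-1}\operatorname{diag}H\preceq H\preceq\tau\operatorname{diag}H$. If $D\preceq H\preceq\tau D$ with $D$ diagonal, then $D\preceq\operatorname{diag}H\preceq\tau D$. This gives part 1. Parts 2 and 3 hold because $H$ is linear and monotone in $w$. Inverting the matrix inequalities gives part 4. ∎

### A.2. Proof of Proposition 4.1

Here constants depend only on $t$. Write $x=\cos\theta$ and let $\phi$ be evaluation at $x=0$.

Take the largest odd $n$ with $(n-1)(t+1)\le K$, and let $p=(T_n(x)/(nx))^{t+1}$. Then $|p(0)|=1$ and $|p|\le\min(1,1/|nx|)^{t+1}$. Hence $\|p\|_w^2\le Cn^{-2t-1}$, and $\|\phi\|_w^2\ge cK^{2t+1}$. It remains to bound the sum in (1) by $O(K)$ for Jacobi bases and by $O(K^2)$ for the Lagrange basis.

**Jacobi bases.** By symmetry assume $a\ge b$. For $k\ge2$, let $y=P_k^{a,b}$ and $\Lambda=k(k+a+b+1)\ge k^2/2$. By the Jacobi differential equation, Sonin's function $S=y^2+(1-x^2)y'^2/\Lambda$ satisfies
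$$S'=\frac{2y'^2}{\Lambda}\big(a-b+(a+b+1)x\big)\ge-\tfrac43S\qquad\text{on }[0,\tfrac12].$$
So $S\ge y(0)^2/2$ there. Put $Y=x^ty$ and integrate over $x\in[\frac14,\frac12]$ to get
$$y(0)^2\le C\big\langle Y^2+k^{-2}(dY/d\theta)^2\big\rangle\le C'\langle Y^2\rangle=C'\|y\|_w^2.$$
The second inequality follows from Parseval's identity, since $Y$ has degree $k+t$. For $k\le1$ the same bound follows from equivalence of norms on $\mathcal P_1$. Thus the sum is $O(K)$.

**Lagrange basis.** Up to scaling, $g_j=T_{K+1}(x)/(x-x_j)$, where the $x_j$ are the zeros of $T_{K+1}$. Jensen's inequality gives
$$\|g_j\|_w^2\ge\tfrac14\langle T_{K+1}^2x^{2t}\rangle\ge4^{-t-2}.$$
Also $g_j(0)^2\le x_j^{-2}$ if $x_j\ne0$, and $g_j(0)^2=(K+1)^2$ otherwise. These sum to $O(K^2)$. ∎

### A.3. Proof of Proposition 5.1

There are $2^j$ indices in block $j<J$ and $K+2-2^J$ in block $J$, for a total of $K+1$. We have
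$$\langle\psi_I\psi_{I'}\rangle=\tfrac12(\ell_j\ell_{j'})^{-1/2}{\sum_k}'\,b_jb_{j'}e_Ie_{I'}.$$
The sequence $e_I$ is even about $a_{j+1}$ and odd about $a_j$. Reflection about any cut point preserves the integers.

Bells of non-adjacent blocks have disjoint supports. For blocks $j-1$ and $j$, the product of the bells is even about $a_j$ and $e_Ie_{I'}$ is odd, so the sum vanishes.

Within block $j$, the product $e_Ie_{I'}$ is even about both ends and has integer period $2\ell_j$. In the transition zone of a nonzero end $a$, we have $b_j(k)^2+b_j(2a-k)^2=1$. Folding therefore turns the sum into $\frac12\sum_{k\bmod2\ell_j}e_Ie_{I'}$. Both $\omega+\omega'$ and $\omega-\omega'$ are multiples of $\pi/\ell_j$. So this sum is $0$ if $\omega\ne\omega'$, is $\ell_j/2$ if $\omega=\omega'<\pi$, and is $\ell_J$ if $\omega=\omega'=\pi$. The last case occurs only in block $J$. ∎

### A.4. Proof of Theorem 4.3

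Let $s=\lceil2\log_2(2Q)\rceil$ and $m=s+2$. Write $X\lesssim Y$ if $X\le s^{Cs}Y$ for an absolute $C$. This absorbs fixed powers of $2Q$, and $s^{Cs}=Q^{O(\log\log Q)}$.

For $I=(j,\omega)$, write $\ell=\ell_j$ and $\varphi_I(\theta)=(1+\ell\,\big||\theta|-\omega\big|)^{-1}$ on $[-\pi,\pi]$. Let $w_\ell(\theta)$ be the mean of $w$ on $[\theta-1/\ell,\theta+1/\ell]$. For $p=\sum c_I\psi_I\neq0$, define
$$\mathcal E=\sum_Ic_I^2w_\ell(\omega),\qquad S^2=\sum_Ic_I^2\,\ell\,\varphi_I^m .$$
We prove $\mathcal E\lesssim\|p\|_w^2\lesssim\mathcal E$. Applying this to each $\psi_I$ as well shows that the basis is $\tau$-good with $\tau\lesssim1$, which gives the theorem.

**Step 1: the weight.** Let $E$ be a subset of an arc $A$ with $|E|=\eta|A|$. Jensen's inequality on $E$ and on $A\setminus E$ gives
$$\langle w\rangle_A/Q\le\exp\langle\log w\rangle_A\le2\,(w(E)/w(A))^\eta\langle w\rangle_A.$$
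Hence
$$|E|\ge\eta|A|\ \Longrightarrow\ w(E)\ge(2Q)^{-1/\eta}w(A).\tag{2}$$
In particular, doubling an arc multiplies its mass by at most $2^s$. So $w_\ell(\theta)$ and $w_\ell(\omega)$ agree within a factor $\lesssim\varphi_I(\theta)^{-s}$. Frequencies in a block are spaced by $\pi/\ell$, so $\sum\varphi_I^2=O(1)$ over each block. It follows that
$$\sum_{I\text{ in block }j}w_\ell(\omega)\varphi_I^m\lesssim w_\ell,\qquad\ell\langle\varphi_I^mw\rangle\lesssim w_\ell(\omega),\qquad\|S\|_w^2\lesssim\mathcal E.\tag{3}$$

**Step 2: localization.** Call a function $b$ *admissible* if it is supported on an interval of length $O(\ell)$ and $|b^{(i)}|\lesssim\ell^{-i}$ for $i\le2m$. Splitting $e_I$ into two exponentials and summing by parts $2m$ times gives
$$\Big|\sum_{k\in\mathbb Z}b(k)e_I(k)e^{ik\theta}\Big|\lesssim\ell\,\varphi_I(\theta)^{2m}.\tag{4}$$

The functions $\sin\beta$ and $\cos\beta$ are of Gevrey class 2, so their $i$-th derivatives are at most $C^{i+1}i!^2$. Hence $b_j$ for $j<J$, and $b_J(|k|)$, are admissible.

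Put $n=K+1-k$. On the support of $b_j$ with $j<J$, we have $\ell/4\le n\le5\ell/2$. In block $J$ we have $0<n\le8\ell$. So the bells stay admissible after multiplication by $n/\ell$, by $r^{-n}$ for $1-\frac1{2\ell}\le r\le1$, and, when $j<J$, by $\ell/n$.

**Step 3: $\mathcal E\lesssim\|p\|_w^2$.** Jensen's inequality gives $\langle(\log w-\langle\log w\rangle_A)_+\rangle_A\le\log(1+Q)$. Thus $\|\log w\|_{\rm BMO}=O(s)$.

Let $h\in H^2$ be the outer function with $|h|^2=w$ on the circle, so that $\log|h|^2$ is the Poisson integral of $\log w$. We use the following standard facts about a function $f$ with Poisson integral $Pf$ (Garnett, 1981, Chapters II and VI).

- If $\frac14\le\ell(1-r)\le\frac12$, then $Pf(re^{i\theta})$ is within $O(\|f\|_{\rm BMO})$ of the mean of $f$ on $[\theta-1/\ell,\theta+1/\ell]$.
- For $U\in H^2$, Fefferman's theorem and Carleson's embedding give $\int|U|^2|\nabla Pf|^2(1-|z|)\,dA\le C\|f\|_{\rm BMO}^2\|U\|_{H^2}^2$.
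- The Littlewood–Paley identity gives $\int|U'|^2(1-|z|)\,dA\le C\|U\|_{H^2}^2$.

The integrals are over the unit disc. The first fact yields $w_\ell(\theta)\lesssim|h(re^{i\theta})|^2$ for such $r$.

Write $p=\sum_{|k|\le K}\hat p_ke^{ik\theta}$ and $F(z)=\sum_k\hat p_kz^{K+1-k}$. Then $\|Fh\|_{H^2}=\|p\|_w$. For $j<J$, Proposition 5.1 gives $|c_I|\le4\ell^{-1/2}|\sum_kb_j(k)e_I(k)\hat p_k|$. Substitute
$$\hat p_k=\frac{\langle F'(re^{i\theta})e^{-i(n-1)\theta}\rangle}{nr^{n-1}}.$$
By (4) and Cauchy–Schwarz, $c_I^2\lesssim\ell^{-2}\langle|F'(re^{i\theta})|^2\varphi_I^m\rangle$. By (3), block $j$ therefore contributes $\lesssim\ell^{-2}\langle|F'h|^2(re^{i\theta})\rangle$ to $\mathcal E$.

Average over $1-r\in[2^{-j-2},2^{-j-1}]$ and sum over $j<J$. The total is
$$\lesssim\int|F'h|^2(1-|z|)\,dA\lesssim\|Fh\|_{H^2}^2 .$$
The last inequality uses $F'h=(Fh)'-Fh\cdot h'/h$, the identity $2|h'/h|=|\nabla P\log w|$, and the other two facts.

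For block $J$, substitute $\hat p_k=r^{-n}\langle F(re^{i\theta})e^{-in\theta}\rangle$ instead. This gives $c_I^2\lesssim\langle|F(re^{i\theta})|^2\varphi_I^m\rangle$. So that block contributes $\lesssim\langle|Fh|^2(re^{i\theta})\rangle\le\|p\|_w^2$.

**Step 4: local oscillation.** For $j<J$, let $\Psi_I=\ell^{-1/2}\sum_kb_j(k)e_I(k)e^{in\theta}$. By A.3, these are orthogonal on the circle with $\langle|\Psi_I|^2\rangle=\frac12$. By (4),
$$|\Psi_I|+\ell^{-1}|\Psi_I'|\lesssim\ell^{1/2}\varphi_I^{2m}.\tag{5}$$
Let $\Phi=\sum_{j<J}c_I\Psi_I$, and let $p_J$ be the part of $p$ from block $J$. By (4) and Cauchy–Schwarz,
$$p=p_J+\operatorname{Re}\big(e^{-i(K+1)\theta}\Phi\big),\qquad|p_J|+K^{-1}|p_J'|\lesssim S.\tag{6}$$
For a closed interval $A\subseteq[0,\pi]$, put $S_A=w(A)^{-1}\int_ASw$.

**Lemma A.1.** Outside a subset of $A$ of measure less than $|A|/8$, the function $\Phi$ differs from a constant by $\lesssim S_A$. For $A=[0,\pi]$, the constant can be taken to be zero.

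*Proof.* Let $a=(2Q)^{256}S_A$ and $G=\{\theta\in A:S(\theta)\le a\}$. By (2) and Markov's inequality, $|A\setminus G|\le|A|/256$.

Let $G'$ be the closed set of those $\theta\in G$ with $|G\cap[\theta-\rho,\theta+\rho]|\ge\rho/2$ for all $0<\rho\le|A|/2$. On $G\setminus G'$, the Hardy–Littlewood maximal function of $1_{A\setminus G}$ exceeds $\frac14$. Its weak type bound gives $|A\setminus G'|\le13|A|/256$.

Write $d(y)=\operatorname{dist}(y,G')$, and split the terms of $\Phi$ into three groups.

*Coarse terms: $\ell|A|\le2$.* Here $\varphi_I$ varies by a factor at most $3$ on $A$. Compare with a point of $G$, and use (5) and Cauchy–Schwarz. Each such block has derivative $\lesssim\ell a$ on $A$. Summing the geometric series in $\ell$, these terms oscillate by $\lesssim a$. There are none when $A=[0,\pi]$.

*Near terms: $\ell|A|>2$ and $\ell d(\omega)\le1$.* The set $G$ has measure at least $1/(2\ell)$ within distance $2/\ell$ of $\omega$. Hence $\int_G\ell\varphi_I^m\ge3^{-m}/2$, and
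$$\sum_{\rm near}c_I^2\lesssim\int_GS^2\le a^2|A|.$$
By orthogonality and Cauchy–Schwarz, the sum of these terms has $L^1(A)$ norm $\lesssim a|A|$.

*Far terms: $\ell|A|>2$ and $\ell d(\omega)>1$.* Evaluating $S$ at the point of $G'$ nearest to $\omega$ gives $|c_I|\ell^{1/2}\le a(1+\ell d(\omega))^{m/2}$. By (5),
$$\int_{G'}|c_I\Psi_I|\lesssim\frac{a}{\ell\,(\ell d(\omega))^{2}}\lesssim a\int_{|y-\omega|\le1/(2\ell)}\frac{dy}{(\ell d(y))^{2}} .$$
The last domains of integration are disjoint within a block, and $\ell d(y)\ge\frac12$ on them. For fixed $y$, sum over the powers of two $\ell\ge\max(1/(2d(y)),2/|A|)$. Since $G'\subseteq A$, the total is
$$\lesssim a\int_{\mathbb R}\min\big(1,|A|^2/d(y)^2\big)\,dy\lesssim a|A|.$$

By Markov's inequality, the near and far terms together are $\lesssim a$ on $G'$, outside a set of measure $|A|/16$. Finally, $\frac{13}{256}+\frac1{16}<\frac18$. ∎

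**Step 5: $\|p\|_w^2\lesssim\mathcal E$.** We use Lerner's formula in the form given by Hytönen (2014). For a real measurable $f$ on $[0,\pi]$ with median $m_f$, there are a family $\mathcal S$ of dyadic subintervals and pairwise disjoint sets $E_A\subseteq A$ with $|E_A|\ge|A|/2$, such that
$$|f-m_f|\le2\sum_{A\in\mathcal S}\operatorname{osc}(f,A)1_A\quad\text{a.e.}$$
Here $\operatorname{osc}(f,A)$ is the infimum of the $t$ for which $f$ is within $t$ of a constant outside a subset of $A$ of measure at most $|A|/8$.

Apply this to $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$. By Lemma A.1, each has modulus $\lesssim S_{[0,\pi]}+\sum_{A\in\mathcal S}S_A1_A$.

Let $M_w$ be the dyadic maximal operator for the measure $w\,d\theta$. Its norm on $L^2([0,\pi],w)$ is at most $2$. For $g\ge0$, (2) gives
$$\sum_{A\in\mathcal S}S_A\int_Agw\lesssim\sum_{A\in\mathcal S}\int_{E_A}(M_wS)(M_wg)\,w\le4\|S\|_{L^2(w)}\|g\|_{L^2(w)}.$$
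By duality, and because $|\Phi|$ is even, $\|\Phi\|_w\lesssim\|S\|_w$. Now (6) and (3) give $\|p\|_w^2\lesssim\mathcal E$. ∎

### A.5. Proof of Theorem 4.5

**Step 1: cascades.** Fix $\eta\in(0,\frac1{10}]$. To *split* an interval is to multiply a function on its four quarters by $(1,1+\eta,1-\eta,1)$ or by $(1,1-\eta,1+\eta,1)$. We use the first orientation unless we say otherwise.

A *cascade* starts from the constant $1$ on $[0,\pi]$ and has finitely many generations. Generation $t\ge1$ splits some non-overlapping intervals of length $\pi4^{-t}$, on each of which the current function is constant. The intervals need not lie on a grid. The result is extended evenly.

**Lemma A.2.** Each jump of a cascade has ratio at most $\frac{1+\eta}{1-\eta}$. If $\eta$ is small enough in terms of $\varepsilon$, every cascade is $\varepsilon$-balanced.

*Proof.* Let $w_t$ be the function after generation $t$. Outer quarters are left unchanged, so a jump never changes once it is created. New jumps lie at quarter points, so the jumps of $w_t$ are at least $\pi4^{-t-1}$ apart.

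Given adjacent arcs $A,A'$ of equal length, choose $t\ge0$ with $\pi4^{-t}\le|A|<\pi4^{1-t}$. Their union contains $O(1)$ jumps of $w_t$. So $w_t=(1+O(\eta))\rho$ there, for some constant $\rho$.

A split preserves the mass of its interval. Generation $t'>t$ therefore changes the mass of $A$ only through the at most two intervals that straddle its endpoints. The change is $O(\eta\rho(1+\eta)^{t'-t}4^{-t'})$. Summing over $t'$ gives $w(A)=(1+O(\eta))\rho|A|$, and likewise for $A'$. ∎

Fix such an $\eta$. From now on $c$, $C$ and all implied constants depend only on $\eta$. The four factors of a split have geometric mean $\gamma=(1-\eta^2)^{1/4}$. Their reciprocals have mean $\alpha=(1+\gamma^{-4})/2\ge\gamma^{-2}$. Also $1+\eta\ge1/\gamma$.

Set
$$n=\lceil C_0\log\tau\rceil,\qquad B=4^n,\qquad n'=n\left\lceil\frac{8\log4}{\log(1/\gamma)}\right\rceil,\qquad M=4^{n'},$$
where $C_0$ is large compared with the other constants. Then $\tau^4\gamma^n$, $\tau/B$ and $n/B$ are as small as needed. Moreover $\gamma^{n'}\le B^{-8}$, $M\ge B^8$, and $M$ is at most a fixed power of $\tau$.

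Assume $K\ge M^{10}$. Choose $\Delta=\pi4^{-t_0}$ with $M^9\le K\Delta<4M^9$. Partition $[\frac\pi4,\frac{3\pi}4]$ into $N\ge K/M^{10}$ *windows* of length $\Delta$.

**Step 2: the hard densities.** Identify a window with $[0,1]$. We define $B+2$ coarse patterns on it.

- Let $v_0=1$.
- Let $u$ be obtained from $1$ on an interval of length $B^{-3}$ by $n$ full generations of splitting, so that it has $B$ equal steps. For $1\le i\le B$, let $v_i$ consist of adjacent copies of $u$ on $[\frac18,\frac78]+iB^{-4}$, and equal $1$ elsewhere.
- For $v_{B+1}$, split the window, then its second quarter, and so on, $n$ times in all. The result equals $(1+\eta)^n$ on an interval of length $1/B$, called the *core*. It equals $1$ outside $[\frac14,\frac34]$.

To obtain a fine pattern $\xi$, divide the window into $M^6$ equal *cells*. Perform $n'$ full generations of splitting in each cell, with arbitrary orientations. For uniformly random orientations the cells are independent, and $\mathbb E\xi(\theta)=1$. The geometric mean of $\xi$ on each cell is always $\gamma^{n'}$.

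Let $\mathcal X$ be the set of pairs $(i,\xi)$. For $X\in\mathcal X^N$, let $w_X$ equal the chosen product $v_i\xi$ in each window, and $1$ on the rest of $[0,\pi]$.

Each $w_X$ is a cascade. It is also *tame*, meaning that:

- it is a step function on the grid of mesh $\Delta/M^7$;
- its values lie in $[M^{-1/2},M^{1/2}]$;
- neighboring steps have ratio at most $2$;
- it equals $1$ on the steps adjacent to window endpoints.

Averages of tame functions are tame.

We will twice use the following observation. Suppose a positive step function on the circle has steps of length at least $\rho$, neighboring ratios at most $2$, and $\max/\min\le R$. Then
$$\text{its Fejér mean of any order }d\ge CR/\rho\text{ is within a factor }4\text{ of it.}\tag{7}$$
Indeed, the Fejér kernel then has mass at most $1/(2R)$ outside $[-\rho,\rho]$.

**Step 3: the obstruction in one window.** Fix a window $\Omega$ and a tame $\bar w$. Let $w_\xi$ equal $\xi$ on $\Omega$ and $\bar w$ on the rest of $[0,\pi]$. Extend each $v_i$ by $1$ outside $\Omega$, and extend all these functions evenly.

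**Lemma A.3.** For any basis, fewer than half of the patterns $\xi$ have the property that the basis is $2\tau$-good for all of $w_\xi v_0,\dots,w_\xi v_{B+1}$.

*Proof.* Call a pattern with this property *successful*.

*(a) A functional.* Let $\theta_0$ be the midpoint of the core, $\ell=\lceil B^2/\Delta\rceil\le K/M$, and $z_0=e^{-1/\ell+i\theta_0}$. Let $\nu$ be the Poisson probability measure at $z_0$. Its density is at most $C\ell$ and has a $C\ell$-Lipschitz logarithm. Its mass outside the core is $O(1/B)$.

Put $G(f)=\exp\int\log f\,d\nu$, which is multiplicative in $f$. The density of $\nu$ varies by a factor $1+O(1/B)$ on each cell and on each copy of $u$. The logarithms of $w_\xi$ and $v_i$ are $O(n)$. Hence
$$G(w_\xi)\asymp\gamma^{n'},\qquad G(v_i)\asymp\gamma^n\ \ (1\le i\le B),\qquad G(v_{B+1})\asymp(1+\eta)^n.\tag{8}$$

For $p\in\mathcal P_K$, let $F$ be the polynomial with $F(e^{i\theta})=e^{iK\theta}p(\theta)$, and put $\phi(p)=F(z_0)$. Subharmonicity gives $|\phi(p)|^2\le G(|p|^2)$. For any positive step density $f$, Jensen's inequality gives
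$$G(|p|^2)G(f)\le\int|p|^2f\,d\nu\le C\ell\|p\|_f^2.$$
This proves the first of the two bounds
$$\|\phi\|_f^2\le C\ell/G(f),\qquad\|\phi\|_{w_\xi}^2\ge c\ell/G(w_\xi).\tag{9}$$

For the second, apply (7) to $1/w_\xi$ with order $\lfloor K/2\rfloor$. This is allowed because $K\Delta/M^7\ge M^2$. By the Fejér–Riesz theorem, the resulting mean equals $|A|^2$ on the circle, where $A$ has degree at most $K/2$ and no zeros in the closed disc. Thus $|A(z_0)|^2=G(|A|^2)\asymp1/G(w_\xi)$. Let
$$U(z)=A(z)\sum_{k=0}^{\ell-1}(ze^{-i\theta_0})^k,\qquad p(\theta)=e^{-iK\theta}U(e^{i\theta})+e^{iK\theta}U(e^{-i\theta}).$$
Then $p$ lies in the complexification of $\mathcal P_K$, and $\|p\|_{w_\xi}^2\le C\ell$. Also
$$\phi(p)=U(z_0)+z_0^{2K}U(1/z_0).$$
The first term has modulus at least $\ell|A(z_0)|/e$. By the maximum principle for $z^KU(1/z)$, the second has modulus at most $4e^{-K/\ell}\sqrt M\,\ell|A(z_0)|$. This is negligible because $K/\ell\ge M$, and (9) follows.

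*(b) A partition of unity.* Put $\tilde v_i=B\alpha^nv_i$ for $1\le i\le B$, and $\tilde v_{B+1}=v_{B+1}$. Sums over $i$ below run from $1$ to $B+1$.

At almost every point of the middle half of $\Omega$, the values $v_1,\dots,v_B$ run through the steps of $u$, whose reciprocals have mean $\alpha^n$. Elsewhere in $[0,\pi]$, we have $\tilde v_{B+1}=1$. Together with (8), this gives
$$\sum_i\frac1{\tilde v_i}\ge1,\qquad\sum_i\frac1{G(\tilde v_i)}\le C(\alpha\gamma)^{-n}+C(1+\eta)^{-n}\le C'\gamma^n.\tag{10}$$

Change variables to $y=(\lambda-\lambda(\theta_0))/\Delta$ and $\vartheta=2\arctan y$. On $\Omega$ we have $d\vartheta/d\theta\asymp1/\Delta$. Extend $1/\tilde v_i$ to the whole $\vartheta$-circle by its value outside $\Omega$. It then has steps of length at least $cB^{-4}$, and $\max/\min\le B$.

By (7), it is within a factor $4$ of a trigonometric polynomial in $\vartheta$ of order $d/2$, for a common even $d\le CB^5$. This has the form $P_i(\lambda)/(1+y^2)^{d/2}$ with $\deg P_i\le d$.

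Let $P=\sum_iP_i$ and $\chi_i=P_i/P$. By (10), $\chi_i\le16/\tilde v_i$, so
$$\sum_i\chi_i=1,\qquad\sum_i\chi_i^2\tilde v_i\le16.\tag{11}$$
The space $V=P\cdot\mathcal P_{K-d}$ has codimension $d$ in $\mathcal P_K$, and $\chi_ip\in\mathcal P_K$ for every $p\in V$.

*(c) Success forces a large basis element.* Let $\xi$ be successful and $w=w_\xi$. Normalize $\|g_k\|_w=1$, and put $m_{ik}=\|g_k\|^2_{w\tilde v_i}$ and $r_k=\sum_i1/m_{ik}$.

For $p=\sum_kc_kg_k\in V$, write $\chi_ip=\sum_kc_{ik}g_k$. Then $c_k=\sum_ic_{ik}$. Cauchy–Schwarz, goodness and (11) give
$$\sum_k\frac{c_k^2}{r_k}\le\sum_{i,k}c_{ik}^2m_{ik}\le2\tau\sum_i\|\chi_ip\|^2_{w\tilde v_i}\le32\tau\|p\|_w^2\le64\tau^2\sum_kc_k^2 .$$
Call $k$ *exceptional* if $r_k<1/(64\tau^2)$. The span of the exceptional $g_k$ meets $V$ only in zero, so there are at most $d$ exceptional indices.

By (1), (9) and (10),
$$\sum_k|\phi(g_k)|^2r_k\le2\tau\sum_i\|\phi\|^2_{w\tilde v_i}\le\frac{C\tau\gamma^n\ell}{G(w)},\qquad\sum_k|\phi(g_k)|^2\ge\frac{c\ell}{\tau G(w)}.$$
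The non-exceptional indices thus contribute at most $C\tau^3\gamma^n\ell/G(w)$ to the last sum, which is less than half of it. Some exceptional element therefore has
$$|\phi(g_k)|^2\ge\frac{c\ell}{\tau d\,G(w)}\ge\frac{c'\ell B^3}{\tau}\ge B^2\ell.$$

Say that $g$ *resonates* with $\xi$ if $|\phi(g)|^2\ge B^2\ell\|g\|^2_{w_\xi}$. We have shown that every successful pattern resonates with some basis element.

*(d) Resonance is rare.* Fix $g\ne0$ that resonates with some pattern, and let $Z=|g|^2/G(|g|^2)$. For every $\xi$ with which it resonates,
$$\int Zw_\xi\,d\nu\le\frac{C\ell\|g\|_{w_\xi}^2}{|\phi(g)|^2}\le\frac1B.\tag{12}$$
In particular $\int Z\,d\nu\le M$. Let $q=\nu\{Z\ge1/e\}$. By Jensen's inequality,
$$0=\int\log Z\,d\nu\le-(1-q)+q\log(M/q).$$
So $q\ge(1-1/e)/(1+\log M)$. Hence $E=\{Z\ge1/e\}\cap\Omega$ has $\nu(E)\ge c/n$.

For uniformly random $\xi$, the variable $Y=\int_E\xi\,d\nu$ has mean $\nu(E)$. Independence of the cells gives
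$$\operatorname{Var}Y\le M\sum_{\text{cells}}\nu(\text{cell})^2\le CB^2M^{-5}.$$
By (12), resonance forces $Y\le e/B\le\nu(E)/2$. Chebyshev's inequality bounds its probability by $Cn^2B^2M^{-5}\le M^{-4}$.

*(e) Few elements can resonate.* We may assume that some pattern $\xi_0$ is successful. Since $w_{\xi_0}\le Mw_\xi$ for all $\xi$, a basis element that resonates with any pattern has
$$|\phi(g_k)|^2/\|g_k\|^2_{w_{\xi_0}}\ge B^2\ell/M.$$
By (1) and (9), these ratios sum to at most $C\tau\ell\sqrt M$. So at most $M^2$ basis elements ever resonate. By (c), (d) and a union bound, the fraction of successful patterns is at most $M^{-2}<\frac12$. ∎

**Step 4: many windows.** Suppose every $w_X$ has $\kappa^*\le\tau$ for some basis in $\mathcal F$. Then one basis $\mathcal B$ is $\tau$-good for all $w_X$ with $X$ in a set $\mathcal A\subseteq\mathcal X^N$ of size at least $|\mathcal X|^N/|\mathcal F|$. Let $X$ be uniform on $\mathcal A$, and put $\delta=N^{-1}\log|\mathcal F|$.

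The chain rule for entropy gives
$$\sum_b\big(\log|\mathcal X|-\mathrm H(X_b\mid X_{<b})\big)\le\delta N,$$
and likewise with $X_{>b}$. Choose a window $b$ for which both summands are at most $2\delta$. For $x\in\mathcal X$, let
$$e_<(x)=\sum_y\Big||\mathcal X|\Pr(X_b=x,X_{<b}=y)-\Pr(X_{<b}=y)\Big|,$$
and define $e_>(x)$ in the same way.

The summand is the relative entropy of $(X_b,X_{<b})$ with respect to the product of the uniform law and the law of $X_{<b}$. Pinsker's inequality therefore bounds the mean of $e_<$ over $\mathcal X$ by $2\sqrt\delta$. The same holds for $e_>$.

Call $x$ *typical* if both $e_<(x)$ and $e_>(x)$ are at most $1/(4M)$. At most a fraction $16M\sqrt\delta$ of $\mathcal X$ is atypical.

Apply Step 3 to window $b$ with $\bar w=\mathbb Ew_X$. For typical $x=(i,\xi)$, consider
$$W_x=|\mathcal X|\,\mathbb E\big[w_X1_{\{X_b=x\}}\big].$$
In window $b$, and outside all windows, the ratio $W_x/(w_\xi v_i)$ equals $|\mathcal X|\Pr(X_b=x)\in[\frac34,\frac54]$. In any other window, $w_X$ depends only on $X_{<b}$ or only on $X_{>b}$. There we have
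$$|W_x-\bar w|\le\frac{M^{1/2}}{4M}\le\frac{\bar w}4.$$
So $W_x/(w_\xi v_i)\in[\frac34,\frac54]$ everywhere. By parts 2 and 3 of Lemma 2.2, $\mathcal B$ is $\tau$-good for $W_x$, and hence $2\tau$-good for $w_\xi v_i$.

By Lemma A.3, at least half of the patterns $\xi$ occur in an atypical pair $(i,\xi)$. Thus $16(B+2)M\sqrt\delta\ge\frac12$, which gives $\delta\ge M^{-4}$. Consequently
$$\log|\mathcal F|\ge N/M^4\ge K/M^{14}.$$
Every $w_X$ is $\varepsilon$-balanced and has $\max/\min\le M$. Choosing the constant of the theorem so that $M^{14}\le\tau^{C(\varepsilon)}$ completes the proof. ∎

### A.6. Proof of Proposition 4.6

Mastroianni and Totik (2000, Theorem 3.1) show the following. If $w$ is doubling and $p$ is a trigonometric polynomial of degree at most $K$, then $\|p\|_w\asymp\|p\|_{w_K}$. Here $w_K(\theta)$ is the mean of $w$ on $[\theta-1/K,\theta+1/K]$, and the constants depend only on the doubling constant.

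A $1$-balanced density has an absolute doubling constant. Choose $j\ge0$ with $K\le2^jN<2K$. By doubling, $w_K$ is comparable to the histogram of $w$ with $2^jN$ equal bins in $[0,\pi]$.

Halving a bin multiplies its mean by a factor in $[\frac23,\frac43]$. So the ratio of this histogram to the $N$-bin histogram has $\max/\min\le2^j$.

Round the $N$ heights down to powers of two. Neighboring exponents differ by at most one, so there are at most $3^{N-1}$ outcomes up to scaling. Take an orthonormal basis for each outcome. The Hessian of the appropriate one has condition number $O(2^j)=O(K/N)$. ∎

### A.7. Proof of Corollary 4.7

Use the notation of A.4, and let $\mu=\sum_i\tilde x_i^2\delta_{\theta_i}$. Scale $w$ to equal $N\mu(A)$ on each bin $A$.

Since $N\ge K$, the function $S$ varies by a factor $\lesssim1$ on each bin. Summing (5) over blocks gives $|\Phi'|\lesssim KS$. By (6), the oscillation of $p$ on the bin containing $\theta$ is therefore
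$$\lesssim\frac KN\big(|\Phi(\theta)|+S(\theta)\big).$$
Couple $\mu$ with $w\,d\theta/\pi$ inside each bin. Minkowski's inequality and the estimates of A.4 give
$$\big|\,\|p\|_{L^2(\mu)}-\|p\|_w\big|\lesssim\frac KN\big(\|\Phi\|_w+\|S\|_w\big)\lesssim\frac KN\|p\|_w .$$
For $N$ as in the statement, the two norms agree within a factor $2$ on $\mathcal P_K$. The corollary now follows from Theorem 4.3. ∎
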